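\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\usepackage[ruled,vlined,noend]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\sP}{\mathsf P}
\newcommand{\sG}{\mathsf G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\bigO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Lip}{Lip}

\title{Sharp mixing rates for parallel-in-time particle Gibbs}
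\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional de-Sequentialized Monte Carlo (c-dSMC) is a Markov kernel that updates a trajectory of length $T$ along a binary tree, in polylogarithmic parallel time. We determine how fast it mixes. Let $N_\ell\ge2$ be the number of particles at level $\ell$ of the tree, and let $H=\sum_\ell 1/N_\ell$. When the stitching weights are bounded above and below, the spectral gap is $\exp(-\Theta(H))$, and each iteration removes a fraction $\exp(-\bigO(H))$ of the relative entropy. Order $\log T$ particles are thus necessary and sufficient for a non-vanishing gap, and the sampler then mixes in $\bigO(\log T)$ iterations from any start. Letting $N_\ell$ grow towards the root gives the same guarantees with $\bigO(T)$ work per iteration. Finally, we replace the lower bound on the weights by a forgetting condition that covers non-compact state spaces. The sharp threshold for a non-vanishing gap over this larger class is of order $\log^2T$ particles.
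\end{abstract}

{\bf Keywords:} Sequential Monte Carlo; Parallel methods; Particle Gibbs; Mixing time; Spectral gap

\section{Introduction}

A state-space model describes a latent Markov process $X_0,\dots,X_T$, with initial law $\bbP_0$ and transitions $P_t$, which is seen only through noisy observations. Once these are fixed, their likelihoods are functions $h_t$ of the states, and inference rests on the smoothing distribution
\begin{equation}\label{eq:ssm}
\pi(dx_{0:T})\propto \bbP_0(dx_0)\prod_{t=1}^TP_t(dx_t\mid x_{t-1})\prod_{t=0}^Th_t(x_t).
\end{equation}

Particle Gibbs \citep{ADH} samples from $\pi$ by repeatedly running a particle filter conditioned on the current trajectory. The filter visits the time steps in order, so its span, or running time with unlimited processors, is at least linear in $T$. \citet{CCS} replaced it with de-Sequentialized Monte Carlo (dSMC), which proposes all states at once and stitches them together along a binary tree. One iteration of the resulting kernel, c-dSMC, has span $\bigO(\log T\log N)$ with $N$ particles.

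Whether this gives a fast sampler depends on how many particles and iterations are needed. \citet{CCS} argued informally that c-dSMC avoids path degeneracy, since each state is resampled only about $\log_2T$ times, but gave no convergence rate. The aim of this article is to find that rate. The main obstacle is that the kernel is not local: changing one state of the current trajectory can change the probability of retaining half of it.

\subsection{Related work}

For sequential particle Gibbs, \citet{ALV} and \citet{LDM} obtained rates uniform in $T$ with $N$ linear in $T$ under strong mixing, and the latter treated weaker assumptions with superlinear $N$. With backward sampling, a large fixed $N$ suffices under strong mixing \citep{LSV}, and \citet{KLSV} proved an $\bigO(\log T)$ mixing time. \citet{C26} recently improved the update rates of that sampler. All these kernels have span at least linear in $T$. The blocked sampler of \citet{SLM} can be run in parallel and is stable under strong mixing, provided that the blocks, their overlaps and $N$ are large enough.

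For tree-based methods, \citet{L17}, \citet{KCJ} and \citet{CCS} study the error of the unconditional algorithm. We are not aware of a previous convergence rate for c-dSMC. Nor are we aware of a gap bound for a particle Gibbs kernel that is uniform in $T$, uses polylogarithmically many particles, and holds without strong mixing.

Several ideas are borrowed. A single level of c-dSMC is closely related to the embedded hidden Markov model sampler of \citet{Neal}. Our variance decomposition treats the levels as a localization scheme in the sense of \citet{CE}. Comparison with an erasure channel is a standard way to contract entropy \citep{PW}, and Lemma~\ref{lem:entropy} is a one-dimensional version, on general spaces, of block factorization \citep{CP}. We also use the random-range decomposition of \citet{Kalikow} and local Doeblin sets \citep{DFMP}. The main new ingredient is the construction of Sections~\ref{sec:local} and~\ref{sec:erasure}, which simulates c-dSMC exactly while reading only a random part of the current trajectory, chosen in advance.

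\subsection{Contributions}

Section~\ref{sec:method} describes c-dSMC, allowing the number of particles to depend on the level. Section~\ref{sec:bounded} treats weights that are bounded above and below. For all numbers of particles, we obtain matching bounds on the logarithm of the spectral gap, an entropy contraction, and a mixing time bound of optimal form (Theorem~\ref{thm:main}). A modified allocation of particles then matches the $\bigO(T\log T)$ total work of \citet{KLSV} with polylogarithmic span. In Section~\ref{sec:noncompact} we allow the weights to vanish and show that the threshold moves from $\log T$ to $\log^2T$ particles (Theorem~\ref{thm:weak}).

\section{Conditional de-Sequentialized Monte Carlo}\label{sec:method}

\subsection{Tree structure}

The state space $\mathcal X$ is standard Borel. Given proposal distributions $q_t$, we write the target as
\[
\pi(dx_{0:T})\propto\prod_{t=0}^Tq_t(dx_t)\prod_{t=1}^T\omega_t(x_{t-1},x_t).
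\]
For \eqref{eq:ssm}, one takes $q_0\propto h_0\bbP_0$ and $\omega_t(x,y)=h_t(y)P_t(dy\mid x)/q_t(dy)$. The initial importance weights allowed by \citet{CCS} can be absorbed into the weights of the first stitchings.

We assume that the weights are bounded and rescale them so that $\omega_t\le1$. We also assume that $\pi$ is not a point mass and that $T+1=2^D$ with $D\ge1$. Other horizons are padded with dummy states for which $\omega_t\equiv1$.

\begin{definition}
A \emph{chain} $\mu$ is a partition of $\{0,\dots,T\}$ into consecutive intervals, called blocks and numbered $1,\dots,m$, together with a probability measure $\mu_i$ on the paths over each block. If an interval $I$ is a union of blocks, $\Q^\mu_I$ is the probability measure proportional to the product of their measures $\mu_i$ and of the weights joining them. We write $\Q^\mu$ when $I=\{0,\dots,T\}$.
\end{definition}

Thus $\pi=\Q^q$. When a partition is fixed, $x_i$ is the restriction of a trajectory to block $i$, and $\omega(x_{i-1},x_i)$ is the weight joining two blocks. If $I$ ends at time $c-1$ and $J$ starts at time $c$, then
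\begin{equation}\label{eq:stitch}
\Q^\mu_{I\cup J}=\frac{\omega_c\,\Q^\mu_I\otimes\Q^\mu_J}{Z^\mu(I,J)},\qquad Z^\mu(I,J)=\Q^\mu_I\otimes\Q^\mu_J(\omega_c).
\end{equation}
\emph{Stitching} two blocks replaces them by their union, equipped with the measure \eqref{eq:stitch}. It does not change $\Q_I^\mu$ for any remaining union of blocks $I$.

\subsection{Algorithm}

A \emph{round} of size $N$ with reference trajectory $x$ turns a chain $\mu$ into a random chain $\hat\mu$ with the same blocks. Independently for each $i$, $\hat\mu_i$ is the empirical measure of a list consisting of $x_i$ and $N-1$ independent draws from $\mu_i$. Algorithm~\ref{alg} alternates rounds and stitchings. When all the $N_\ell$ are equal, it is the c-dSMC kernel of \citet[Section 3]{CCS}.

\begin{algorithm}[t]
\KwIn{Reference trajectory $x$; sizes $N_0,\dots,N_{D-1}\ge2$}
$\mu^0\leftarrow(q_0,\dots,q_T)$\;
\For{$\ell=0,\dots,D-1$}{
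$\hat\mu^\ell\leftarrow$ round of size $N_\ell$ with reference $x$, applied to $\mu^\ell$\;
$\mu^{\ell+1}\leftarrow$ stitch the blocks of $\hat\mu^\ell$ in consecutive pairs\;
}
\Return{$X'\sim\Q^{\mu^D}$}
\caption{One iteration of c-dSMC}\label{alg}
\end{algorithm}

Let $\sP(x,\cdot)$ be the law of $X'$, and let $\sG_\mu(x,\cdot)=\E\,\Q^{\hat\mu}$ be the kernel associated with one round. If a normalizing constant vanishes, both kernels return $x$. This never happens when all weights along $x$ are positive. The quantity that governs our results is
\[
H=\sum_{\ell=0}^{D-1}\frac1{N_\ell}.
\]
We write $\gap(\sP)=1-\sup\{\pi(f\,\sP f):\pi(f)=0,\ \pi(f^2)=1\}$. For $\xi\in(0,1)$, $t_{\rm mix}(\xi)$ is the least $k$ such that $\sup_x\|\sP^k(x,\cdot)-\pi\|_{\rm TV}\le\xi$.

\subsection{Variance decomposition}

Given lists $Y=(Y_i^n)_{i\le m,\,n\le N}$, their \emph{label law} is the distribution on $\{1,\dots,N\}^m$ proportional to $\prod_{i\ge2}\omega(Y_{i-1}^{k_{i-1}},Y_i^{k_i})$. The following observation underlies the sampler of \citet{Neal}.

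\begin{lemma}\label{lem:plant}
Let $X\sim\Q^\mu$ and let $A_1,\dots,A_m$ be independent uniform labels. Put $Y_i^{A_i}=X_i$ and fill the other positions with independent draws from $\mu_i$. Given $Y$, the vector $A$ has the label law.
\end{lemma}
\begin{proof}
The law of $(Y,A)$ at $(y,k)$ is proportional to $\prod_{i,n}\mu_i(dy_i^n)\prod_{i\ge2}\omega(y_{i-1}^{k_{i-1}},y_i^{k_i})$.
\end{proof}

Run Algorithm~\ref{alg} with reference $X\sim\pi$, and let $\cF_\ell=\sigma(\hat\mu^0,\dots,\hat\mu^{\ell-1})$.

\begin{proposition}\label{prop:var}
Given $\cF_\ell$, the law of $X$ is $\Q^{\mu^\ell}$. The kernel $\sP$ is reversible and positive on $L^2(\pi)$. If $\pi(f)=0$, then
\begin{equation}\label{eq:var}
\pi(f\,\sP f)=\sum_{\ell=0}^{D-1}\E\Delta_\ell,\qquad
\Delta_\ell:=\Var\big(\E[f(X)\mid\cF_{\ell+1}]\,\big|\,\cF_\ell\big)=\Cov_{\Q^{\mu^\ell}}(f,\sG_{\mu^\ell}f).
\end{equation}
\end{proposition}
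\begin{proof}
The first claim follows by induction, applying Lemma~\ref{lem:plant} conditionally on $\cF_\ell$. Hence $X$ and $X'$ are independent and identically distributed given $\cF_D$. This gives reversibility and $\pi(f\,\sP f)=\Var\E[f(X)\mid\cF_D]$, which is the sum of the variances of the martingale increments. The same argument for one round shows that $\sG_\mu$ is reversible and positive on $L^2(\Q^\mu)$, and gives the last identity.
\end{proof}

Let $\Lip(f)$ be the largest change in $f$ caused by modifying one block. We use a standard consequence of Lipschitz contraction \citep[see, e.g.,][]{Oll}.

\begin{lemma}\label{lem:lip}
If $\Lip(\sG_\mu f)\le\lambda\Lip(f)$ for all bounded $f$, then $\Cov_{\Q^\mu}(f,\sG_\mu f)\le\lambda\Var_{\Q^\mu}(f)$ for all $f\in L^2(\Q^\mu)$.
\end{lemma}
\begin{proof}
For bounded centered $f$ we have $\|\sG_\mu^kf\|_\infty\le m\lambda^k\Lip(f)$, so the spectral measure of $f$ is carried by $[0,\lambda]$. Such functions are dense among the centered ones.
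\end{proof}

\section{Mixing under bounded weights}\label{sec:bounded}

\subsection{Convergence rates}

\begin{assumption}\label{A}
There is $\eps\in(0,1)$ such that $\eps\le\omega_t\le1$ for all $t$.
\end{assumption}

This is the sufficient condition that \citet{CCS} give for their error bound. In this section and Appendices~\ref{app:local} and~\ref{app:entropy}, the constants $C<\infty$ and $\rho<1$ depend only on $\eps$ and may increase from line to line.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{A} there is $C=C(\eps)$ such that the following hold for all $T$ and all $N_\ell\ge2$, with $\eta=1-e^{-CH}$.
\begin{enumerate}
\item[(i)] $e^{-CH}\le\gap(\sP)\le e^{-\eps^2H}$.
\item[(ii)] $\KL(\nu\sP\,\|\,\pi)\le\eta\KL(\nu\,\|\,\pi)$ for every probability measure $\nu$.
\item[(iii)] $t_{\rm mix}(\xi)\le2+C\log\{(T+1)/\xi\}/\log(1/\eta)$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:proof}. Both bounds in (i) hold for every model satisfying the assumption.

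\begin{corollary}\label{cor}
Suppose that Assumption~\ref{A} holds with a fixed $\eps$.
\begin{enumerate}
\item[(a)] If $N_\ell=N$ for all $\ell$, then $\gap(\sP)=(T+1)^{-\Theta(1/N)}$. It is bounded away from zero if and only if $N=\Omega(\log T)$. For $N\ge\log T$,
\[
t_{\rm mix}(1/4)=\bigO\Big(1+\frac{\log T}{\log(2+N/\log T)}\Big).
\]
\item[(b)] If $N_\ell=2(\ell+1)^2$, the gap is bounded away from zero. Total variation error $1/T$ is reached from any start with $\bigO(T\log T)$ work and $\bigO(\log^2T\log\log T)$ span.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), $H=D/N$, and in (b), $H<1$. For the cost, we count a draw from $q_t$ or an evaluation of $\omega_t$ as one operation. Each particle stores its two end states and pointers to its two halves, and the output is recovered by one pass down the tree. An iteration then has work $\bigO(\sum_\ell2^{D-\ell}N_\ell^2)=\bigO(T)$. With prefix sums and binary searches, its span is $\bigO(\sum_\ell\log N_\ell)$.
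\end{proof}

\begin{remark}
The form of (iii) is optimal. Take $\omega_t\equiv1$, non-atomic $q_t$ and $N_\ell=N$. The retained times are then distributed as the union of the marked blocks, when each block below the root is marked independently with probability $1/N$. Pick one time in each block of level $\lfloor D/2\rfloor$. There are at least $\sqrt{T+1}$ of them, and marks up to that level cover them independently, each with probability at least $p=1-e^{-H/2}$. If $p^k\sqrt{T+1}\ge1$, some state is unchanged after $k$ iterations with probability at least $1-1/e$. Hence $t_{\rm mix}(1/2)\ge\log(T+1)/\{2\log(1/p)\}$.
\end{remark}

Throughout, $a=\eps^2$. Under $\Q^\mu$ the blocks form a Markov process with transitions proportional to $\mu_i(dy')\omega(y,y')\beta_i(y')$, where $\beta_i$ integrates the later weights. Since $\sup\beta_i\le\eps^{-1}\inf\beta_i$,
\begin{equation}\label{eq:doeblin}
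\text{the initial law and the transitions have densities in $[a,1/a]$ with respect to the $\mu_i$.}
\end{equation}
In particular, each transition contracts total variation by a factor $1-a$.

\subsection{Local construction of a round}\label{sec:local}

We want to turn an exact draw $X\sim\Q^\mu$ into an exact draw from $\Q^{\hat\mu}$ while changing few blocks. To do so, we plant $X$ in lists as in Lemma~\ref{lem:plant}, draw a \emph{second} path from these lists, and overwrite that second path with the reference. By symmetry, the new lists are distributed exactly as those of a round. They differ from the old lists in one entry per block, so $X$ needs only sparse corrections. Appendix~\ref{app:local} carries this out and proves the following.

\begin{proposition}\label{prop:local}
Under Assumption~\ref{A} there are $b,\theta>0$, depending only on $\eps$, with the following property. For every partition and every $N\ge2$, there are a random variable $U$ and a measurable map $(\mu,x,X,U)\mapsto(\hat\mu,\hat X)$ such that:
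\begin{enumerate}
\item[(a)] If $X\sim\Q^\mu$ is independent of $U$, then $\hat\mu$ is distributed as the result of a round with reference $x$, and $\hat X\sim\Q^{\hat\mu}$ given $\hat\mu$.
\item[(b)] $U$ alone determines a set of \emph{active} blocks and, for each $i$, an interval of blocks $W_i\ni i$, called its \emph{window}. Both endpoints of $W_i$ are nondecreasing in $i$. The pair $(\hat\mu_i,\hat X_i)$ depends only on $U$ and $(\mu_j,x_j,X_j)_{j\in W_i}$. If $i$ is not active, then $\hat X_i=X_i$.
\item[(c)] $\bbP(i\text{ active})\le1-b^2$, $\ \E e^{\theta|W_i|}\le C$, and $\E[e^{\theta|W_i|};\,i\text{ active}]\le C/N$.
\item[(d)] The active set and the windows are nondecreasing, for inclusion, in finitely many independent real components of $U$ that determine them.
\end{enumerate}
\end{proposition}

\subsection{Erasure representation}\label{sec:erasure}

\begin{proposition}\label{prop:erasure}
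Under Assumption~\ref{A} there are a random variable $U$, a set of times $S=S(U)$ and a map $\Psi$, none depending on $x$, such that $\Psi(U,x_S)\sim\sP(x,\cdot)$ for every $x$. Outside $S$, this output agrees with a component $X^0\sim\pi$ of $U$. Moreover, for every set of times $I$,
\begin{equation}\label{eq:avoid}
\bbP(S\cap I=\emptyset)\ge e^{-C|I|H}.
\end{equation}
\end{proposition}
\begin{proof}
Draw $X^0\sim\pi$. At level $\ell$, apply Proposition~\ref{prop:local} to $(\mu^\ell,x,X^\ell)$ with fresh randomness $U^\ell$, call the result $(\hat\mu^\ell,X^{\ell+1})$, and stitch. By induction, $\mu^\ell$ has the same law as in Algorithm~\ref{alg}, and $X^\ell\sim\Q^{\mu^\ell}$ given $\mu^\ell$. Thus $X^D\sim\sP(x,\cdot)$. Put $U=(X^0,U^0,\dots,U^{D-1})$.

Define the \emph{cone} of block $i$ of level $\ell$ as follows. Start from the times covered by its window. For $j=\ell-1,\dots,0$, replace the current interval by the union of the windows of the level-$j$ blocks it contains. By (b), the restriction of $X^{\ell+1}$ to block $i$ depends on $x$ only within this cone.

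Let $S$ be the union of the cones of all active blocks. The value $X^D_t$ was set by the highest active block containing $t$, and equals $X^0_t$ if there is none. Hence $X^D$ is a function of $(U,x_S)$ and agrees with $X^0$ outside $S$.

It remains to prove \eqref{eq:avoid}. Let $w_j$ be the size of the window of the rightmost block used at level $j$ in building the cone. The cone extends at most $\sum_{j\le\ell}2^jw_j$ time steps to the right of block $i$. The block used at level $j<\ell$ is determined by the higher levels, so $\E[e^{\theta w_j}\mid U^\ell]\le C$. Since $\sum_{j<\ell}2^{j-\ell}<1$, H\"older's inequality and (c) give
\[
\E\Big[\exp\Big(\theta\sum_{j\le\ell}2^{j-\ell}w_j\Big);\ i\text{ active}\Big]\le\frac C{N_\ell}.
\]
The same holds on the left. Let $p_{\ell,i,t}$ be the probability that the block is active and its cone contains $t$. If $t$ lies $d$ level-$\ell$ blocks away from it, Markov's inequality gives $p_{\ell,i,t}\le Ce^{-\theta d}/N_\ell$. Therefore $\sum_{\ell,i}p_{\ell,i,t}\le CH$.

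By (d), these events are increasing in independent real variables. The inequality of \citet{Harris} states that decreasing events of such variables are positively correlated. As $p_{\ell,i,t}\le1-b^2$, it yields
\[
\bbP(S\cap I=\emptyset)\ge\prod_{t\in I}\prod_{\ell,i}(1-p_{\ell,i,t})\ge\exp\Big(-b^{-2}\sum_{t\in I}\sum_{\ell,i}p_{\ell,i,t}\Big).\qedhere
\]
\end{proof}

The set $S$ can contain very long intervals, on which the output may depend in a complicated way. The next lemma, proved in Appendix~\ref{app:entropy}, shows that this is harmless for relative entropy. Subscripts $S$ denote marginals.

\begin{lemma}\label{lem:entropy}
Under Assumption~\ref{A} there is an integer $L=L(\eps)$ such that, for every $\nu$ and every random set of times $S$:
\begin{enumerate}
\item[(a)] $\E\KL(\nu_S\|\pi_S)\le L\max_t\bbP(t\in S)\KL(\nu\|\pi)$;
\item[(b)] if $\bbP(S\cap I=\emptyset)\ge\kappa>0$ for all intervals with $|I|\le L$, then $\E\KL(\nu_S\|\pi_S)\le(1-\kappa/2)\KL(\nu\|\pi)$.
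\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We twice use the inequality $\max(1-z,\,e^{-z}/2)\ge e^{-3z}$, valid for $z\ge0$.

\paragraph{Entropy contraction.} Since $\pi\sP=\pi$, Proposition~\ref{prop:erasure} and the data processing inequality give $\KL(\nu\sP\|\pi)\le\E\KL(\nu_S\|\pi_S)$. By \eqref{eq:avoid} and Lemma~\ref{lem:entropy}, the fraction of relative entropy removed is at least $\max(1-CH,\,e^{-CH}/2)$. This proves (ii).

\paragraph{Lower bound on the gap.} Apply (ii) to $\nu=(1+sf)\pi$, with $f$ bounded and centered, and let $s\to0$. This gives $\pi((\sP f)^2)\le\eta\,\pi(f^2)$, so $\gap(\sP)\ge1-\sqrt\eta\ge e^{-CH}/2$.

Next, apply Proposition~\ref{prop:local} with the same $(X,U)$ to two references that differ in block $j$. The outputs differ only at active blocks $i$ with $j\in W_i$, and the expected number of these is at most $C/N$. Thus $\Lip(\sG_\mu f)\le(C/N)\Lip(f)$. Lemma~\ref{lem:lip} and \eqref{eq:var} give $\gap(\sP)\ge1-CH$. Together these prove the lower bound in (i).

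\paragraph{Upper bound on the gap.} Let $f$ be a bounded function of a single state with $\Var_\pi(f)>0$. Let $i$ be the level-$\ell$ block containing that state, and put $v=\Var(f(X)\mid\cF_\ell)$. By \eqref{eq:doeblin}, $\Var_{\mu_i^\ell}(f)\le v/a$. Given $\cF_\ell$, the statistic $N_\ell\hat\mu_i^\ell(f)$ is $f(X)$ plus $N_\ell-1$ independent terms. Its covariance with $f(X)$ is $v$, and its variance is at most $N_\ell v/a$. It is $\cF_{\ell+1}$-measurable, so the Cauchy--Schwarz inequality gives $\Delta_\ell\ge av/N_\ell$. Consequently
\[
\gap(\sP)\le\frac{\E\Var(f(X)\mid\cF_D)}{\Var_\pi(f)}\le\prod_\ell\Big(1-\frac a{N_\ell}\Big)\le e^{-aH}.
\]

\paragraph{Mixing time.} Call $t$ \emph{refreshed} in an iteration if $X'_t$ descends from a new draw from $q_t$. Enlarge the state space with a flag, ignored by the weights, which is $1$ on the reference and $0$ under the $q_t$. Proposition~\ref{prop:erasure} then shows that $t$ is refreshed with probability at least $1-\eta$, whatever the reference.

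For every set of times $J$, we also have
\begin{equation}\label{eq:density}
\bbP(X'_J\in\cdot\,,\ \text{all of $J$ refreshed})\le\eps^{-T}\textstyle\bigotimes_{t\in J}q_t.
\end{equation}
This follows by induction up the tree. A stitched measure is at most $\eps^{-1}$ times the product of two independent empirical measures, and the reference contributes nothing to the event in a block that meets $J$.

Run $k$ iterations from $x$, and let $E$ be the event that every time is refreshed at least once. Then $\bbP(E^c)\le(T+1)\eta^k$. Split $E$ according to the iteration at which each time was last refreshed. There are $k^{T+1}$ possibilities. By \eqref{eq:density} and $\bigotimes_tq_t\le\eps^{-T}\pi$, the law of the $k$th iterate restricted to $E$ is at most $k^{T+1}\eps^{-(k+1)T}\pi$.

Adding $\bbP(E^c)\pi$ to this restricted law gives a probability measure $\nu$ with $\KL(\nu\|\pi)\le Ck(T+1)$, within total variation distance $\bbP(E^c)$ of $\sP^k(x,\cdot)$. By (ii) and Pinsker's inequality,
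\[
\|\sP^{2k}(x,\cdot)-\pi\|_{\rm TV}\le(T+1)\eta^k+\sqrt{Ck(T+1)\eta^k}.
\]
Finally, $k\eta^{k/2}\le1/(1-\eta)=e^{CH}$ and $H\le D/2$. The right-hand side is therefore at most $(T+1)^{C'}\eta^{k/4}$ for some $C'=C'(\eps)$, which proves (iii). Each statement of the theorem becomes weaker as $C$ increases, so one constant serves for all three. \qed

\section{Non-compact state spaces}\label{sec:noncompact}

Assumption~\ref{A} excludes Gaussian transitions on $\mathbb R^d$. We now let the weights approach or reach zero.

\subsection{Spectral gap under forgetting}

For a union of blocks $I=\{s,\dots,t\}$, let $\alpha^\mu(I)$ be the supremum of $|\Cov_{\Q^\mu_I}(f(X_s),g(X_t))|$ over measurable $f,g$ with values in $[0,1]$.

\begin{assumption}\label{B}
We have $0\le\omega_t\le1$, and $Z^q(I,J)\ge\eps>0$ for all adjacent intervals $I,J$. Moreover, $\alpha^q(I)\le\alpha_{|I|}$ for some sequence $\alpha_n\to0$.
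\end{assumption}

The first part is, up to rescaling, the hypothesis of \citet[Corollary 2.1]{CCS}. The second asks that the partial smoothing distributions forget, at any rate.

\begin{theorem}\label{thm:weak}
\begin{enumerate}
\item[(i)] Under Assumption~\ref{B} there is $C$, depending only on $\eps$ and $(\alpha_n)$, such that
\[
CH\log\{(T+1)N_0\}\le1\quad\text{implies}\quad\gap(\sP)\ge1-CH.
\]
In particular, if $N_\ell=N$ is at least a large enough multiple of $D^2$, then $\gap(\sP)\ge1-CD/N$.
\item[(ii)] For each $D$ there is a three-state model satisfying Assumption~\ref{B} with $\eps=1/4$ and $\alpha_n=2^{-n-1}$ such that, whenever $2\le N_\ell=N\le D^2/36$,
\[
\gap(\sP)\le2\exp\{-(T+1)^{1/4}/4\}.
\]
\end{enumerate}
\end{theorem}

Part (i) is proved in Appendix~\ref{app:weak}. It also applies when $N_\ell$ is a large multiple of $(\ell+1)^2D$, which costs $\bigO(T\log^2T)$ work per iteration.

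\begin{proof}[Proof of (ii)]
We may assume $D\ge9$. Let $h=\lfloor D/2\rfloor$ and $\mathcal X=\{0,1,*\}$, with $q_t=(2/5,2/5,1/5)$. Set $\omega_t(*,*)=1$, and $\omega_t(x,y)=0$ if exactly one argument is $*$. On $\{0,1\}^2$ set $\omega_t=1$, except that $\omega_c(x,y)=x$ when $\omega_c$ stitches two level-$h$ blocks into a block of level $h+1$.

Each $\Q^q_I$ is a mixture of a product measure on $\{0,1\}^I$ and the constant path $*$. Their unnormalized masses are at least $2(2/5)^{|I|}$ and exactly $(1/5)^{|I|}$. The constant path thus has probability at most $2^{-|I|-1}$. This bounds $\alpha^q(I)$ and gives $Z^q(I,J)\ge(3/4)^2/2\ge1/4$.

Take the reference $x^*=(*,\dots,*)$, and consider a level-$h$ block that is a left child. Each particle in it is either constantly $*$ or free of $*$. Follow the ancestors of the $*$-free particles down the right edge of the block, and let $k_j$ be the number of distinct ancestors after $j$ steps. Given which particles are $*$-free, each ancestor chooses its right half independently and uniformly among at most $N$ candidates. Hence
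\[
\E[k_{j+1}\mid k_j]\le N\{1-(1-1/N)^{k_j}\}\le k_j-\frac{k_j(k_j-1)}{3N}.
\]
By Jensen's inequality, the nonincreasing sequence $u_j=\E k_j-1$ satisfies $u_{j+1}\le u_j-u_j^2/(3N)$ as long as it is positive. Therefore $\E k_h\le1+3N/h\le1+D/4$.

The $k_h$ leaf ancestors are independent fair bits. So with probability at least $\E2^{-k_h}\ge2^{-1-D/4}$, every $*$-free particle of the block ends in $0$. The next stitching then leaves only the path $*$, as do all stitchings above it, and $X'=x^*$. There are $2^{D-h-1}$ independent blocks of this kind, so $\bbP(X'\ne x^*)\le\exp(-2^{D/4}/4)$. Testing against the indicator of $x^*$ gives $\gap(\sP)\le\bbP(X'\ne x^*)/\{1-\pi(x^*)\}$, which proves the claim.
\end{proof}

\subsection{Verifying the assumption}

\begin{proposition}\label{prop:tight}
Suppose that $0\le\omega_t\le1$, and that there are sets $\cK_1\subset\cK_2\subset\cdots$ and numbers $\gamma_j\to0$ and $u_j\in(0,1]$ such that, for all $t$,
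\[
q_t(\cK_j^c)\le\gamma_j,\qquad\omega_t\ge u_j\ \text{ on }\cK_j\times\cK_j.
\]
Then Assumption~\ref{B} holds, with $\eps$ and $(\alpha_n)$ depending only on $(\gamma_j,u_j)_j$.
\end{proposition}
\begin{proof}
Passing to a subsequence, assume $\gamma_1\le1/2$ and $\gamma_2\le u_1/4$. Fix $I=\{s,\dots,t\}$. Let $m_r$ be the unnormalized mass of the paths on $\{s,\dots,r\}$ that end in $\cK_2$, with $m_{s-1}=1$. The paths on $I$ that end with exactly $k\ge1$ states outside $\cK_2$ have mass at most $m_{t-k}(u_1/4)^k$. Continuing through $\cK_1$ instead shows that $m_t\ge m_{t-k}u_2(u_1/2)^k$. Summing over $k$, the paths ending outside $\cK_2$ have mass at most $m_t/u_2$. Thus $\Q_I^q(X_t\in\cK_2)\ge u_2/2$, and the same holds for $X_s$. We may take $\eps=u_2^3/4$.

Two applications of \eqref{eq:stitch} now show that the marginal of $\Q^q_I$ at any time $r$ is at most $\eps^{-2}q_r$. For $j\ge2$, its transitions into time $r$ from states in $\cK_j$ all dominate the measure $u_j\Q^q_{\{r,\dots,t\}}(X_r\in\cdot\cap\cK_2)$, which has mass at least $u_ju_2/2$.

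Let $f$ take values in $[0,1]$, with $p=\Q^q_I(f(X_s))>0$. Tilting by $f(X_s)/p$ changes only the initial law. Couple the tilted and untilted processes so that they merge with probability at least $u_ju_2/2$ whenever both are in $\cK_j$. Among the $n=t-s$ steps, the expected number that start otherwise is at most $2n\gamma_j/(\eps^2p)$. The covariance of $f(X_s)$ and $g(X_t)$ is at most $p$ times the probability of not merging, in absolute value. Markov's inequality therefore gives
\[
\alpha^q(I)\le\inf_{j\ge2}\big\{4\gamma_j/\eps^2+(1-u_ju_2/2)^{n/2}\big\},
\]
which tends to zero with $n$.
\end{proof}

For example, let $\mathcal X=\mathbb R^d$ and let the transition density be time-homogeneous, bounded, continuous and positive. If $q_t(dx)\propto h_t(x)\,dx$ defines a tight family for $t\ge1$, then Proposition~\ref{prop:tight} applies with balls as the sets $\cK_j$. The latent process need not be ergodic. This covers the theta-logistic model of \citet[Section 5.2]{CCS} with these proposals, fixed parameters and bounded observations.

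\section{Discussion}

We have shown that c-dSMC does suffer from path degeneracy, and that under bounded weights its extent is measured by $H=\sum_\ell1/N_\ell$. With a fixed number of particles the sampler slows down polynomially in $T$. Since the upper levels contain few blocks, adding particles there removes this effect at a constant-factor cost in work. When the weights can vanish, a single failed stitching can force the whole trajectory to be retained, which explains the larger threshold $\log^2T$.

The gap bounds carry over to parameter inference by the argument of \citet{ALV}. If they hold uniformly in the parameter, averaging over it shows that the Dirichlet form of particle Gibbs on trajectories is at least the same lower bound times that of the ideal Gibbs sampler.

Several limitations remain. The constants are not optimized, and $\eps$ typically decays exponentially with the state dimension. Under Assumption~\ref{B} we bound the spectral gap but not the worst-case mixing time. The $\log^2T$ lower bound concerns that class as a whole, and individual models may need fewer particles. Finally, the uniformity in time required by Proposition~\ref{prop:tight} usually excludes unbounded observation sequences.

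\appendix

\section{Proof of Proposition~\ref{prop:local}}\label{app:local}

Let $Y$ and $Y'$ be families of lists that differ, in each block $i$, only at a position $B_i$. Let $p_i(y,n)$ be the probability of label $n$ at block $i$ under the label law of $Y$, when the path on block $i-1$ is $y$. It is defined for any $y$, which is ignored if $i=1$, and involves only the lists from block $i$ onwards. Define $p_i'$ likewise for $Y'$. By \eqref{eq:doeblin}, both lie in $[a/N,1/(aN)]$.

\begin{lemma}\label{lem:ratio}
Suppose that $(Y_j,Y_j',B_j)$ is replaced, for all $j>i+r$, by other data of the same form. Then $p_i(y,n)$ and $p'_i(y,n)$ change by factors within $e^{\pm C\rho^r}$. For $n\ne B_i$, the quantity $\Lambda=\log\{p_i'(y,n)/p_i(y,n)\}$ satisfies $|\Lambda|\le C/N$ and changes by at most $C\rho^r/N$.
\end{lemma}
\begin{proof}
Consider two label laws on the blocks from $i$ onwards, started from $y$, whose lists agree up to block $k$. Restricted to the labels up to $k$, their density ratio is a function of label $k$ with values in $[a,1/a]$. Taking conditional expectations and using \eqref{eq:doeblin},
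\begin{equation}\label{eq:ratio}
\text{their density ratio on the labels up to $j\le k$ lies within $e^{\pm C\rho^{k-j}}$.}
\end{equation}
This proves the first claim.

For $j\ge i$, let $\E_j$ refer to the label law started from $y$ that uses $Y'$ before block $j$ and $Y$ from block $j$ onwards. Denote by $z_-$ and $z_+$ the paths on blocks $j-1$ and $j+1$, and put
\[
1+g_j=\frac{\sum_{k=1}^N\omega(z_-,Y_j'^k)\,\omega(Y_j'^k,z_+)}{\sum_{k=1}^N\omega(z_-,Y_j^k)\,\omega(Y_j^k,z_+)},
\]
where missing weights at the two ends equal one. Then $|g_j|\le1/(aN)$ and $1+g_j\ge a$. Changing the lists one at a time gives
\[
\Lambda=-\log\E_i[1+g_i]+\sum_{j>i}\big(\log\E_j[1+g_j\mid\text{label $i$ is }n]-\log\E_j[1+g_j]\big).
\]
By \eqref{eq:doeblin}, the term of index $j$ is $\bigO(\rho^{j-i}/N)$, so $|\Lambda|\le C/N$. The terms with $j+1>i+r/2$ sum to $\bigO(\rho^{r/2}/N)$, both before and after the replacement. In each other term, $g_j$ is unaffected, and by \eqref{eq:ratio} its expectations change by $\bigO(\rho^{i+r-j}/N)$. The total change is $\bigO(\rho^{r/2}/N)$, and we increase $\rho$.
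\end{proof}

Call a probability vector $M(z_0,z_1,\dots)$ on a finite set \emph{quasi-local} if changing the arguments beyond $z_r$ multiplies each entry by a factor within $e^{\pm C\rho^r}$. The next lemma is a decomposition in the style of \citet{Kalikow}.

\begin{lemma}\label{lem:range}
Let $\bbP(R\le r)=v_r:=e^{-C\rho^r}$ for $r\ge0$. Every quasi-local $M$ can be written as $\sum_r\bbP(R=r)M^r$, where the probability vector $M^r$ depends only on $z_0,\dots,z_r$.
\end{lemma}
\begin{proof}
Let $z^{[j]}$ be $z$ with the arguments beyond $j$ set to fixed values, and put $m_r=\max_{j\le r}v_jM(z^{[j]})$ entrywise. Then $m_r\le M$, and $m_r$ is nondecreasing with mass at least $v_r$. Starting from $n_{-1}=0$ and $v_{-1}=0$, let $M^r$ be the normalization of $m_r-n_{r-1}$, and put $n_r=n_{r-1}+(v_r-v_{r-1})M^r$. By induction, $n_r\le m_r$ and $n_r$ has mass $v_r$. Its limit has mass one and is at most $M$, so it equals $M$.
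\end{proof}

We can thus sample from a quasi-local vector by drawing a range $R$, whose law is fixed, and reading only the data within that range.

Set $b=a^2/4$ and $\zeta=\min(C_0/N,\,1-b)$, where $C_0\ge2/a$ is large enough that $|e^\Lambda-1|\le C_0/(2N)$ in Lemma~\ref{lem:ratio}. For each block take independently a uniform label $A_i$, uniform variables $V_i,V_i'$ on $[0,1]$, and ranges $R_i,R_i'$. Together with the uniform variables that drive the draws below, these form $U$. Plant $X$ in lists $Y$ at the labels $A$, as in Lemma~\ref{lem:plant}.

\paragraph{Drawing the second path.} We generate $B$ from left to right. At block $i$, let $p=p_i(Y_{i-1}^{B_{i-1}},\cdot)$. Let $p^\circ$ be the probability vector on $\{n\ne A_i\}$ proportional to $p(n)-b/(N-1)$.
\begin{itemize}
\item If $V_i\le b$, draw $B_i$ uniformly from $\{n\ne A_i\}$.
\item If $b<V_i\le1-\zeta$, draw $B_i$ from $p^\circ$.
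\item If $V_i>1-\zeta$, draw $B_i$ from $\{p(A_i)/\zeta\}\,\delta_{A_i}+\{1-p(A_i)/\zeta\}\,p^\circ$.
\end{itemize}
We have $b/(N-1)\le p(n)/2$. Also $p(A_i)\le\min\{1/(aN),\,1-a/2\}$, which gives $p(A_i)/\zeta\le1-a/4$. The last two vectors are therefore well defined and quasi-local, and we sample them using the range $R_i$.

The mixture of the three cases is $p$. Hence $A$ and $B$ are independent draws from the label law given $Y$, and $(Y,B)$ has the same law as $(Y,A)$. In particular, the entries $Y_i^n$ with $n\ne B_i$ are independent draws from the $\mu_i$. Obtain $Y'$ by overwriting $Y_i^{B_i}$ with $x_i$, and let $\hat\mu_i$ be the empirical measure of $Y_i'$. Then $\hat\mu$ is distributed as the result of a round.

\paragraph{Correcting the first path.} We next generate labels $K$ from left to right. At block $i$, let $p=p_i(Y_{i-1}^{A_{i-1}},\cdot)$ and $p'=p_i'(Y_{i-1}'^{K_{i-1}},\cdot)$. Put $s=1-\zeta$ if $i=1$ or block $i-1$ was kept, and $s=b$ otherwise. If $A_i\ne B_i$ and $V_i'\le s$, we \emph{keep} block $i$ and set $K_i=A_i$. Otherwise we draw $K_i$ from the vector proportional to
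\begin{equation}\label{eq:res}
p'(n)-s\,p(n)\mathbf 1\{n\ne B_i\}.
\end{equation}
If $s=b$, the subtracted term is at most $p'(n)/2$. If $s>b$, then $\zeta=C_0/N$ and the two preceding paths coincide. For $n\ne B_i$, \eqref{eq:res} then equals $p(n)(e^\Lambda-1+\zeta)$. The last factor lies in $[\zeta/2,3\zeta/2]$, and by Lemma~\ref{lem:ratio} the data beyond block $i+r$ change it by $\bigO(\zeta\rho^r)$. In both cases the vector is positive and its normalization is quasi-local. We sample it using the range $R_i'$.

Given $(Y,B)$, the labels $A_j$ and $K_j$ for $j<i$, and which of those blocks were kept, $A_i$ has law $p$. So the block is kept with label $n$ with probability $s\,p(n)\mathbf 1\{n\ne B_i\}$, and \eqref{eq:res} supplies the remainder of $p'(n)$. Thus $K$ has the label law of $Y'$ given $(Y,B)$. Setting $\hat X_i=Y_i'^{K_i}$ proves (a).

\paragraph{Locality.} Call $i$ a \emph{reset} if $\max(V_i,V_i')\le b$, and an \emph{alarm} if $\max(V_i,V_i')>1-\zeta$. At a reset, $B_i$ depends only on $U$ and the block is kept. Let $\sigma(i)$ be the last reset at or before $i$, or $1$ if there is none. Declare $i$ active if $[\sigma(i),i]$ contains an alarm. If it does not, all blocks in this interval are kept, and $\hat X_i=X_i$.

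Put $\tau(i)=\min\{m,\max_{j\le i}(j+R_j)\}$, and define $\tau'$ likewise from $R'$. Given $U$, the label $B_i$ depends only on the lists in $[\sigma(i),\tau(i)]$. The label $K_i$ depends only on $(Y_j,B_j,x_j)$ for $j\in[\sigma(i),\tau'(i)]$. Hence (b) holds with $W_i=[\sigma(i),\tau(\tau'(i))]$, and (d) holds for the variables $V,V',R,R'$.

A reset is not active, so $\bbP(i\text{ active})\le1-b^2$. Also $\bbP(i-\sigma(i)\ge r)\le(1-b^2)^r$. Summing over the position $i-d$ of an alarm gives
\[
\bbP(i\text{ active},\ i-\sigma(i)\ge r)\le\sum_{d\ge0}2\zeta(1-b^2)^{\max(d,r-1)}\le C\rho^r/N.
\]
The right endpoint of $W_i$ is independent of $V$ and $V'$. It exceeds $i+2r$ only if $\tau'(i)>i+r$ or $\tau(i+r)>i+2r$, and a union bound gives probability at most $C\rho^r$ for these events. This proves (c) for small enough $\theta$. \qed

\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

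Assume that $\KL(\nu\|\pi)<\infty$. Let $M_t$ be the transitions of $\pi$, where $M_0$ is the initial law, viewed as a transition from a dummy state at time $-1$. For $-1\le s<t$, put
\[
d_{s,t}=\E_\nu\KL\big(\nu(X_t\in\cdot\mid X_{0:s})\,\big\|\,\pi(X_t\in\cdot\mid X_s)\big),\qquad k_t=d_{t-1,t}.
\]
The chain rule and convexity give
\begin{equation}\label{eq:chain}
\KL(\nu\|\pi)=\sum_tk_t,\qquad\KL(\nu_S\|\pi_S)\le\sum_{t\in S}d_{s(t),t},
\end{equation}
where $s(t)$ is the predecessor of $t$ in $S\cup\{-1\}$. We claim that
\begin{equation}\label{eq:d}
d_{s,t}\le\sum_{u=s+1}^tc_{t-u}k_u,\qquad c_0=2,\quad c_j=a^{-4}(1-a)^{j-1}\ \ (j\ge1).
\end{equation}

Fix $x_{0:s}$. Let $\lambda_u=\nu(X_u\in\cdot\mid x_{0:s})$ and $e_u=\KL(\lambda_u\|\lambda_{u-1}M_u)$. Joint convexity gives $\E_\nu e_u\le k_u$. Put $\phi=\lambda_{t-1}M_t$ and $\psi=\pi(X_t\in\cdot\mid x_s)$. The variational formula for relative entropy yields
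\[
\KL(\lambda_t\|\psi)=e_t+\lambda_t\Big(\log\frac{d\phi}{d\psi}\Big)\le2e_t+\log\phi\Big(\frac{d\phi}{d\psi}\Big)\le2e_t+\chi^2(\phi\|\psi).
\]
Let $z$ be the total variation distance between $\lambda_{t-1}$ and $\pi(X_{t-1}\in\cdot\mid x_s)$. By \eqref{eq:doeblin}, $\chi^2(\phi\|\psi)\le z^2/a^3$. Telescoping and Pinsker's inequality give $z\le\sum_{s<u<t}(1-a)^{t-1-u}\sqrt{e_u}$. The Cauchy--Schwarz inequality and averaging over $x_{0:s}$ prove \eqref{eq:d}.

Take $L=\lceil2\sum_jc_j\rceil$. Part (a) follows from \eqref{eq:chain} and \eqref{eq:d}.

For (b), shift the grid $L\mathbb Z$ by an independent uniform integer modulo $L$. To each grid point $g$ attach the cell $(g-L,g)\cap\{0,\dots,T\}$. Using independent coins, declare some of the cells that miss $S$ to be \emph{holes}, so that given the grid each cell is a hole with probability exactly $\kappa$. The complement $S'$ of the holes contains $S$, so $\KL(\nu_S\|\pi_S)\le\KL(\nu_{S'}\|\pi_{S'})$.

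Apply \eqref{eq:chain} to $S'$. The times $u\in(g-L,g]$ contribute $\sum_uk_u$ if the cell is not a hole, and at most $\sum_uc_{g-u}k_u$ if it is. For fixed $u$, the offset $g-u$ is uniform on $\{0,\dots,L-1\}$. The expected coefficient of $k_u$ is therefore at most $1-\kappa+\kappa\sum_jc_j/L\le1-\kappa/2$. \qed

\section{Proof of Theorem~\ref{thm:weak}(i)}\label{app:weak}

Let $0<\gamma\le\eps^2/6$. Call a chain \emph{$(\eps,n,\gamma)$-stable} if $Z^\mu(I,J)\ge\eps$ for all adjacent unions of blocks, and $\alpha^\mu(I)\le\gamma$ whenever $I$ has at least $n$ blocks. Stitching preserves stability. In this appendix, constants depend only on the stability parameters, and distances are counted in blocks.

\begin{lemma}\label{lem:sens}
Let $\mu$ be $(\eps,n,\gamma)$-stable and let $I$ be a union of blocks containing block $i$. Let $|\varphi|\le1$ depend only on the blocks of $I$ at distance at least $d$ from $i$. There is a function $F$ with $|F|\le C\rho^d$ and the following property. Suppose that $N\ge2/\eps^2$ and that the chain $\mu'$ differs from $\mu$ only in that $\mu_i'=\mu_i+\sigma/N$, where $\sigma$ is a difference of two probability measures. Then $\Q^{\mu'}_I$ is well defined and
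\[
\Q^{\mu'}_I(\varphi)-\Q^\mu_I(\varphi)=\sigma(F)/N+\bigO(\rho^d/N^2).
\]
\end{lemma}
\begin{proof}
We drop the superscript $\mu$. Let $f$ and $g$ be $[0,1]$-valued functions of the paths on adjacent unions $J_1$ and $J_2$. Let $\alpha_f$ be the supremum of $|\Cov_{\Q_{J_1}}(f,h)|$ over $[0,1]$-valued functions $h$ of the last state of $J_1$. Define $\alpha_g$ in the same way from the first state of $J_2$. Write $\E$ for expectation under $\Q_{J_1}\otimes\Q_{J_2}$, and $\bar f,\bar g$ for the centered functions. By \eqref{eq:stitch},
\begin{equation}\label{eq:submult}
|\Cov_{\Q_{J_1\cup J_2}}(f,g)|=\bigg|\frac{\E[\bar f\omega\bar g]}{\E\omega}-\frac{\E[\bar f\omega]\,\E[\omega\bar g]}{(\E\omega)^2}\bigg|\le\frac3{\eps^2}\alpha_f\alpha_g.
\end{equation}
So $3\alpha(\cdot)/\eps^2$ is submultiplicative, and it is at most $1/2$ on unions of at least $n$ blocks. Hence $\alpha(J)\le C\rho^k$ if $J$ has $k$ blocks. One more use of \eqref{eq:submult} bounds $|\Cov_{\Q_J}(f,g)|$ by $C\rho^k$ when $g$ depends on the last state of $J$ and $f$ does not depend on its last $k$ blocks. The mirror statement also holds.

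Let $I_-$ and $I_+$ be the parts of $I$ on either side of block $i$, omitted when empty. For a path $z$ on block $i$, put
\[
w_\varphi(z)=\Q_{I_-}\otimes\Q_{I_+}\big(\omega(\cdot,z)\,\omega(z,\cdot)\,\varphi\big),\qquad w=w_1.
\]
Then $0\le w\le1$, $\mu_i(w)\ge\eps^2$ and $\Q_I(\varphi)=\mu_i(w_\varphi)/\mu_i(w)$. By the covariance bound, the measures $\omega(\cdot,z)\Q_{I_-}$ and $\Q_{I_-}(\omega(\cdot,z))\,\Q_{I_-}$ differ by at most $C\rho^d$ in total variation on the blocks at distance at least $d$ from $i$. The same holds on the right.

It follows that $|w_\varphi-cw|\le C\rho^d$, with $c=\Q_{I_-}\otimes\Q_{I_+}(\varphi)$ if $d\ge1$ and $c=0$ if $d=0$. Hence $F=\{w_\varphi-\Q_I(\varphi)w\}/\mu_i(w)$ is $\bigO(\rho^d)$. The difference in the statement equals $\sigma(F)\mu_i(w)/\{N\mu_i'(w)\}$, and $|\mu_i'(w)-\mu_i(w)|\le1/N\le\eps^2/2$.
\end{proof}

\begin{lemma}\label{lem:persist}
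Let $\mu$ be $(\eps,n,\gamma)$-stable with $m$ blocks, and suppose that $\gamma':=320\gamma/\eps^4\le\eps^2/24$. Apply one or more rounds, separated by stitchings, with any reference. Let $N_0$ be the size of the first round and $H$ the sum of the reciprocal sizes. With probability at least $1-Cm^3N_0^2e^{-c/H}$, where $c>0$, all the chains produced are $(\eps/2,n+2,\gamma')$-stable.
\end{lemma}
\begin{proof}
By increasing $C$ we may assume that $H$ is small. Carry out each round one particle at a time. If a block has measure $\nu$ at the start of a round of size $N$, give it the measure $N^{-1}\{\sum_{j\le k}\delta_{Y^j}+(N-k)\nu\}$ once $k$ entries have been placed. Each step changes one block measure by $(\delta_Y-\nu)/N$. Stop at the first chain that is not $(\eps/2,n+2,\gamma')$-stable. Lemma~\ref{lem:sens} applies to every step up to and including the last.

For a union of initial blocks $I=\{s,\dots,t\}$ with $0<s\le t<T$, and states $y,y'$, let $f_y=\omega_s(y,X_s)$ and $g_{y'}=\omega_{t+1}(X_t,y')$. We track the quantities
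\[
\Q_I(f_y),\qquad\Q_I(g_{y'}),\qquad\Q_I(f_yg_{y'}),
\]
and also $Z(I,J)$ for all adjacent unions. Each is frozen once its intervals cease to be unions of current blocks.

A step outside these intervals has no effect. By Lemma~\ref{lem:sens}, a step at distance $d$ from their nearest end changes the quantity by $\bigO(\rho^d/N)$. Unless the step places the reference, the conditional mean of this change is $\bigO(\rho^d/N^2)$. In each round, at most four blocks have a given $d$. The total drift is thus $\bigO(H)$, and so is the sum of the squared bounds on the increments. By the maximal Azuma--Hoeffding inequality, each quantity ever moves by more than $\gamma$ with probability at most $2e^{-c/H}$.

Call $(y,y')$ \emph{bad} for $I$ if one of its three quantities moves by more than $\gamma$. The same probability bound holds conditionally on the first-round lists of the two initial blocks adjacent to $I$, because this conditioning does not affect the draws inside $I$.

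At every stage, the marginal at time $s-1$ of the block measure to the left of $I$ is a mixture of $N_0+1$ measures. These are the initial marginal and the point masses given by the first-round list. The same is true at time $t+1$. For each pair $(\lambda,\lambda')$ of such measures, Markov's inequality shows that the bad pairs have $\lambda\otimes\lambda'$-measure at most $\gamma$, except with probability $6e^{-c/H}/\gamma$.

A union bound now leaves an event of the stated probability on which all these estimates hold and no $Z(I,J)$ moves by more than $\gamma$. We show that every chain up to the stopping time is stable on this event, so that the process is never stopped. First, $Z(I,J)\ge\eps-\gamma\ge\eps/2$.

Next, take a union of at least $n+2$ current blocks. Let $\nu$ and $\nu'$ be the measures of its two end blocks, and let $I$ be the part between them. The joint law of the end blocks is $w\,\nu\otimes\nu'/M$, where $w=\Q_I(f_yg_{y'})$ is evaluated at the states adjacent to $I$, and $M\ge\eps^2/4$. Let $w_0=\Q_I(f_y)\Q_I(g_{y'})$. Initially $|w-w_0|\le\gamma$, so now $|w-w_0|\le4\gamma$ outside the bad pairs. Writing $\E$ for $\nu\otimes\nu'$, we get $\E|w-w_0|\le5\gamma$. For $[0,1]$-valued functions $f$ and $g$ of the first and last state,
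\[
M^2\Cov(f,g)=\E[fgw]\,\E[w]-\E[fw]\,\E[gw].
\]
The right-hand side vanishes when $w$ is replaced by the product $w_0$, so its absolute value is at most $20\gamma$. Hence $|\Cov(f,g)|\le320\gamma/\eps^4=\gamma'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}(i)]
Choose $\gamma$ so small that Lemma~\ref{lem:persist} can be applied twice in succession. Then choose $n$ such that $\alpha_k\le\gamma$ for all $k\ge n$, so that $q$ is $(\eps,n,\gamma)$-stable. Let $\tau$ be the first $\ell<D$ for which $\mu^\ell$ is not $(\eps/2,n+2,\gamma')$-stable, with $\tau=\infty$ if there is none. If the constant in the hypothesis is large enough, then for every reference
\[
\bbP(\tau<\infty)\le C(T+1)^3N_0^2e^{-c/H}\le CH.
\]

Fix $\ell<\tau$ and put $\mu=\mu^\ell$ and $N=N_\ell$. Run one round from $\mu$ with two references that differ in block $i$, using the same draws. Let $\Lip(f)\le1$, and let $f_d$ be $f$ with the blocks at distance less than $d$ from $i$ set to fixed values. Then $f$ is a constant plus $\sum_{d\ge0}(f_d-f_{d+1})$. The term of index $d$ is bounded by $2$ and depends only on the blocks at distance at least $d$ from $i$.

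Apply Lemma~\ref{lem:persist} to this round with the first reference. If the resulting chain is stable, Lemma~\ref{lem:sens} shows that the two values of $\Q^{\hat\mu}(f)$ differ by at most $C/N$. Otherwise the outputs give values of $f$ that differ by at most $T+1$. Since $N\ge1/H$ is at least a large multiple of $\log(T+1)$,
\[
\Lip(\sG_\mu f)\le C/N+C(T+1)^4N^2e^{-cN}\le C'/N.
\]
By Lemma~\ref{lem:lip}, $\Delta_\ell\le(C'/N_\ell)\Var(f(X)\mid\cF_\ell)$ on $\{\ell<\tau\}$, for every $f\in L^2(\pi)$.

Now let $\pi(f)=0$ and $\pi(f^2)=1$ in \eqref{eq:var}. The terms with $\ell<\tau$ contribute at most $C'H$. Since $\{\tau=k\}\in\cF_k$, the others contribute at most
\[
\sum_k\E\big[\Var(f(X)\mid\cF_k);\,\tau=k\big]\le\E\big[f(X)^2\,\bbP(\tau<\infty\mid X)\big]\le CH.
\]
Thus $\pi(f\,\sP f)\le(C+C')H$, which completes the proof.
\end{proof}

\end{document}
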